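\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pW}{\mathscr{W}}
\newcommand{\pD}{\mathscr{D}}
\newcommand{\pL}{\mathscr{L}}
\newcommand{\pX}{\mathcal{X}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\lb}{\bar\lambda}

\title{On a Short Proof of Consistency for\\ Compressive Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressive spectral clustering finds communities in a graph by running
$k$-means on filtered random signals. Pydi and Dukkipati bounded the number of
vertices that it misclusters under the stochastic block model. Their proof
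combines the eigenvector convergence theorem of Rohe, Chatterjee and Yu with the
Johnson--Lindenstrauss lemma. We give a short, self-contained proof that uses
neither. It needs only Hoeffding's inequality, a chi-squared tail bound and
elementary linear algebra. The resulting bound holds for finite $n$, has
explicit constants, and improves both terms of the original.
\end{abstract}

\noindent\textbf{Keywords:} community detection, graph filters, stochastic block model

\section{Introduction}

Spectral clustering divides a graph into $k$ communities by applying $k$-means
to the rows of a matrix of Laplacian eigenvectors. Its consistency under the
stochastic block model (SBM) was established by \citet{rohe}, and \citet{lei}
treated the adjacency version on much sparser graphs. On large graphs the
eigenvectors are expensive to compute. Compressive spectral clustering
\citep{tremblay} replaces them by a few Gaussian vectors multiplied by a
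polynomial in the Laplacian. \citet{martin} compared its $k$-means cost with
that of the exact method, and \citet{macgregor} analyzed a power-method variant
on graphs with clusters of low conductance.

For the SBM, the basic result is the bound of \citet{pydi} on the number of
misclustered vertices, restated as \eqref{eq:main} below. Most of the work
behind it lies in Theorem~2.2 of \citet{rohe}. That theorem is obtained by
squaring the Laplacian, proving that the square concentrates in Frobenius norm,
locating its eigenvalues, and applying the Davis--Kahan theorem. Pydi and
Dukkipati then carry the estimate over to the compressed embedding, row by row,
with the Johnson--Lindenstrauss lemma. We know of no other proof in the
literature.

\subsection*{Contributions}

We prove their theorem at full strength and include every step. The whole
argument is Appendix~\ref{app:A} together with Appendix~\ref{app:main}. Three
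observations make it short.
\begin{enumerate}
\item \emph{The Laplacian need not be squared.} Squaring gives an eigenvector
bound that is free of $k$, whereas the spectral norm loses a factor $k$. But a
one-line trace computation shows that the original bound already has room for
this factor (Lemma~\ref{lem:k}).
\item \emph{A crude spectral norm bound suffices.} It follows from Hoeffding's
inequality and a single random test vector (Lemma~\ref{lem:L}). No net, moment
method or matrix concentration inequality is needed.
\item \emph{Distances between vertices need not be preserved.} The embedding
error is a sum of two products, each of a matrix of small norm and a Gaussian
matrix (Lemma~\ref{lem:X}). The random signals therefore enter the bound through
just two chi-squared variables.
\end{enumerate}

The individual devices have precedents. Passing from a spectral norm bound to
eigenvectors and then to $k$-means is the scheme of \citet{lei}, and the final
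counting step is that of \citet{rohe} and \citet{pydi}. The eigenvector estimate
inside Lemma~\ref{lem:X} is a known low-rank case of the $\sin\Theta$ bound,
which we prove directly. Counting large eigenvalues by a trace is folklore. Our
test vector is an elementary version of the smoothed net argument in
\citet[Section~2.1]{zhiv}, which builds on work of Catoni, and we rescale the
degrees as \citet{oliveira} does. The Gaussian law of the projected signals is
used by \citet{paratte} and \citet{macgregor}, and the spectral norm estimate of
the filter error appears in \citet{martin}. Our contribution is to show that
these elementary steps, joined by the trace bound, give the entire theorem.

\section{Preliminaries}

\subsection{Notation}

We write $\norm{\cdot}_2$ for the Euclidean and spectral norms, $\norm{\cdot}_F$
for the Frobenius norm, and $M_{i*}$ for row $i$ of $M$. The model and the
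algorithm may depend on $n$, and we usually suppress this index. Three textbook
facts are used.
\begin{itemize}
\item \emph{Hoeffding's inequality.} If $Y$ is a sum of independent variables
with values in intervals of lengths $b_j$, then
$\Pr(|Y-\mathbb EY|\ge u)\le 2\exp(-2u^2/\sum_j b_j^2)$ for $u>0$.
\item \emph{Chi-squared tails.} For $u>0$, each of the events
$\sqrt{\chi^2_m/m}\ge 1+u$ and $\sqrt{\chi^2_m/m}\le 1-u$ has probability at
most $e^{-mu^2/2}$.
\item \emph{Weyl's inequality.} The $j$th largest singular values of two
matrices $M$ and $M'$ differ by at most $\norm{M-M'}_2$.
\end{itemize}

\subsection{Stochastic Block Model}

Let $Z\in\{0,1\}^{n\times k}$ be the membership matrix of a partition of $n$
vertices into $k$ nonempty blocks, the largest of size $P$. Let
$B\in[0,1]^{k\times k}$ be symmetric and invertible, and put $\pW=ZBZ^T$. The
adjacency matrix $W$ is symmetric with zero diagonal, and its entries $W_{ij}$,
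$i<j$, are independent Bernoulli variables with means $\pW_{ij}$. Let $D$ and
$\pD$ be the diagonal matrices of row sums of $W$ and $\pW$, and set
\[
L=D^{-1/2}WD^{-1/2},\qquad \pL=\pD^{-1/2}\pW\pD^{-1/2},\qquad
\tau=\min_i \pD_{ii}/n\in(0,1].
\]
An isolated vertex gives a zero row and column of $L$. Apart from such rows and
columns, $L$ and $\pL$ are symmetric matrices similar to stochastic matrices, so
both have spectral norm at most $1$.

Since $\pD_{ii}$ depends only on the block of $i$, we have
$\pL=Z(\Delta B\Delta)Z^T$ for a positive diagonal matrix $\Delta$. Thus $\pL$
has rank $k$ and the same column space as $Z$. Let $\lb$ be the smallest modulus
of its nonzero eigenvalues. The hypotheses of \citet{pydi} are as follows.

\begin{assumption}[Eigengap]\label{as:gap}
$n^{-1/2}(\log n)^2=\mathcal O(\lb^2)$.
\end{assumption}
\begin{assumption}[Sparsity]\label{as:sparse}
$\tau^2>2/\log n$ for all large $n$.
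\end{assumption}

\subsection{Spectral Clustering}

Order the eigenvalues of $L$ so that $|\lambda_1|\ge\dots\ge|\lambda_n|$, and
put $\lambda_{n+1}=0$. Let the columns of $X\in\mathbb R^{n\times k}$ be
orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$. Ordinary spectral
clustering runs $k$-means on the rows of $X$. Let the columns of
$\pX\in\mathbb R^{n\times k}$ be orthonormal eigenvectors for the nonzero
eigenvalues of $\pL$. They span the column space of $Z$, so the rows of $\pX$
are constant on blocks. We align the two bases by the usual Procrustes rotation,
obtained from a singular value decomposition:
\begin{equation}\label{eq:O}
\pX^TX=U\Sigma V^T,\qquad O=UV^T .
\end{equation}
Both $X$ and $O$ are taken to be functions of $W$ alone.
Appendix~\ref{app:conv} checks that nothing is lost by fixing this rotation, or
by keeping the diagonal of $\pW$.

\subsection{Graph Filtering}

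The ideal filter $h(\lambda)$ equals $1$ when $|\lambda|\ge|\lambda_k|$ and $0$
otherwise. Algorithm~\ref{alg} uses a polynomial $\widetilde h$ in its place,
with error
\[
e_n=\max_{1\le j\le n}|\widetilde h(\lambda_j)-h(\lambda_j)| .
\]
Step 1 enters the analysis only through $e_n$. The polynomial may depend on the
graph and even on the random signals. As in \citet{pydi}, $k$-means refers to a
global minimizer.

\begin{algorithm}[ht]
\caption{Spectral Clustering via Graph Filtering}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $L$, the number of blocks $k$, and a dimension $d$.
\STATE 1. Choose a polynomial $\widetilde h$ approximating $h$, using an estimate of $|\lambda_k|$.
\STATE 2. Draw $R\in\mathbb R^{n\times d}$, independent of $W$, with i.i.d.\ $\mathcal N(0,1/d)$ entries.
\STATE 3. Set $\widetilde X_R=\widetilde h(L)R$.
\STATE 4. Let $C$ minimize $\norm{C-\widetilde X_R}_F$ over $n\times d$ matrices with at most $k$ distinct rows.
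\STATE \textbf{Output:} The partition of the vertices by their centroids $c_i=C_{i*}$.
\end{algorithmic}
\end{algorithm}

The true cluster centers are the rows of $\pX_R=\pX OX^TR$, which are again
constant on blocks. Fix $\epsilon\in(0,1)$ and $\beta>0$. The dimension required
by \citet{pydi} is
\begin{equation}\label{eq:d}
d>\frac{4+2\beta}{\epsilon^2/2-\epsilon^3/3}\,\log(n+k).
\end{equation}

\section{SBM and Spectral Clustering via Graph Filtering}\label{sec:blocks}

This section states the three ingredients of the proof. The first concerns the
model, the second the random graph, and the third the embedding.

\subsection{Number of Blocks}

\begin{lemma}[Trace Bound]\label{lem:k}
In every SBM, $k\lb^2\le 1/\tau$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:k}.
\end{proof}

Hence the factor $k/\lb^2$ that comes from a spectral norm argument is at most
$1/(\tau\lb^4)$. This recovers the fourth power of $\lb$ that \citet{rohe}
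obtain from the squared Laplacian.

\subsection{Convergence of the Laplacian}

Write $\eta=\norm{L-\pL}_2$.

\begin{lemma}[Spectral Norm Bound]\label{lem:L}
Let $1\le t<\tau\sqrt n/2$. With probability at least $1-2ne^{-2t^2}-2e^{-n/2}$,
\[
\eta\le \frac{15\,t}{\tau\sqrt n}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:L}.
\end{proof}

The idea is that a random point of the unit ball detects the norm of any
symmetric matrix with probability at least $4^{-n}$, and the tail in Hoeffding's
inequality is much smaller than that.

\subsection{Compressed Spectral Embedding}

The next lemma is deterministic. It handles the eigenvectors, the compression
and the filter together.

\begin{lemma}[Error of the Filtered Embedding]\label{lem:X}
If $\eta<\lb/2$, then for every matrix $R$ and every polynomial $\widetilde h$,
\[
\norm{\widetilde X_R-\pX_R}_F\le \frac{3\eta}{\lb}\,\norm{X^TR}_F+e_n\norm{R}_F .
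\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:X}.
\end{proof}

For Gaussian signals, the two norms on the right are about $\sqrt k$ and $\sqrt n$.

\section{Consistency of the Algorithm}\label{sec:cons}

\subsection{Deriving the Error Bound}

As in \citet{pydi}, the set of misclustered vertices is
\[
\M=\Big\{i:\ \norm{c_i-(\pX_R)_{i*}}_2\ge\frac{1-\epsilon}{\sqrt{2P}}\Big\}.
\]
The following lemma justifies the name. It is not needed to bound $|\M|$.

\begin{lemma}[Vertices Outside $\M$ Are Correctly Clustered]\label{lem:sep}
Assume \eqref{eq:d}. With probability at least $1-n^{-2-\beta}$, the centroid of
every vertex outside $\M$ is strictly closer to the true center of its own block
than to that of any other block.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sep}.
\end{proof}

Part (b) of the next theorem is the main theorem of \citet{pydi}.

\begin{theorem}[Number of Misclustered Vertices]\label{thm}\leavevmode
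\begin{enumerate}
\item[(a)] Let $d\ge1$ and $1\le t<\lb\tau\sqrt n/30$. With probability at least
$1-2ne^{-2t^2}-2e^{-n/2}-2e^{-kd/2}$,
\begin{equation}\label{eq:finite}
|\M|\le\frac{64P}{(1-\epsilon)^2}\left(\frac{(45t)^2\,k}{n\lb^2\tau^2}+ne_n^2\right).
\end{equation}
\item[(b)] Under Assumptions~\ref{as:gap} and~\ref{as:sparse} and
condition~\eqref{eq:d},
\begin{equation}\label{eq:main}
|\M|=o\left(P\Big(\frac{(\log n)^2}{n\lb^4\tau^4}+n^2e_n^2\Big)\right)
\end{equation}
almost surely. More precisely, for all large $n$ the bound holds with
probability at least $1-n^{-2-\beta}$, with a deterministic factor
$\mathcal O((\log n)^{-1/2})$ in place of $o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For large $n$, Lemma~\ref{lem:sep} and part (b) thus hold together with
probability at least $1-n^{-\beta}$. The filter term $ne_n^2$ in
\eqref{eq:finite} is smaller by a factor $n$ than the estimate of \citet{pydi},
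which by itself gives $\mathcal O$ rather than $o$ for the second term of
\eqref{eq:main}.

\subsection{Consistency in Special Cases}

Take $k$ equal blocks, with edge probability $q+r$ within blocks and $r$ between
them, where $q,r>0$ are fixed. Then $P=n/k$ and $\lb\tau=q/k$. Suppose that
\eqref{eq:d} holds and $k=o(\sqrt{n/\log n})$. Part (a) with $t=\sqrt{2\log n}$
gives, with probability $1-\mathcal O(n^{-3})$,
\[
\frac{|\M|}{n}=\mathcal O\Big(\frac{k^2\log n}{n}+\frac{ne_n^2}{k}\Big).
\]
So the misclustered fraction tends to zero when $e_n=o(\sqrt{k/n})$. By
comparison, \citet{pydi} obtain $o(k^3(\log n)^2/n+n^2e_n^2/k)$ and assume
$k=o(n^{1/3}/(\log n)^{2/3})$.

\section{Conclusion}

The consistency theorem for compressive spectral clustering follows from a trace
bound, a spectral norm bound and one matrix identity. The randomness of the
graph enters only through $\norm{L-\pL}_2$, so sharper estimates for sparse
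graphs, such as that of \citet{oliveira}, can be inserted directly into
\eqref{eq:eta} below. Like the original theorem, ours takes the filter error
$e_n$ as given and does not address the cost of achieving it.

\appendix

\section{Proofs for Section~\ref{sec:blocks}}\label{app:A}

\subsection{Proof of Lemma~\ref{lem:k}}\label{app:k}

\begin{proof}
Since $\pW_{ij}^2\le\pW_{ij}$ and $\pD_{jj}\ge n\tau$,
\[
k\lb^2\le\operatorname{tr}\pL^2=\sum_{i,j}\frac{\pW_{ij}^2}{\pD_{ii}\pD_{jj}}
\le\frac1{n\tau}\sum_i\sum_j\frac{\pW_{ij}}{\pD_{ii}}=\frac1\tau .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:L}}\label{app:L}

\begin{proof}
Let $E=W-\mathbb EW$. For a fixed $x$ in the unit ball of $\mathbb R^n$, we have
$x^TEx=\sum_{i<j}2x_ix_jE_{ij}$ and $\sum_{i<j}(2x_ix_j)^2\le2$. Hoeffding's
inequality gives $\Pr(|x^TEx|\ge u)\le2e^{-u^2}$. The same bound therefore holds
when $x$ is uniform in the ball and independent of $W$.

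Given $W$, let $v$ be a unit eigenvector of $E$ whose eigenvalue has modulus
$\norm E_2$. With probability $4^{-n}$, the point $x$ lies within distance
$\frac14$ of $\frac34v$. In that case $x=av+w$ with $a\ge\frac12$, $w\perp v$
and $\norm w_2\le\frac14$, so
$|x^TEx|=|a^2v^TEv+w^TEw|\ge\frac3{16}\norm E_2$. Hence
\[
\Pr\big(\norm E_2\ge8\sqrt n\big)\le4^n\Pr\big(|x^TEx|\ge\tfrac32\sqrt n\big)
\le2\cdot4^ne^{-9n/4}\le2e^{-n/2}.
\]
Hoeffding's inequality also gives
$\Pr(|D_{ii}-\mathbb ED_{ii}|\ge t\sqrt n)\le2e^{-2t^2}$ for each $i$. The
matrix $\pW-\mathbb EW$ is diagonal with entries in $[0,1]$. So, with the stated
probability,
\[
\norm{W-\pW}_2\le9\sqrt n
\qquad\text{and}\qquad
\max_i\Big|\frac{D_{ii}}{\pD_{ii}}-1\Big|\le\delta:=\frac{2t}{\tau\sqrt n}<1 .
\]
Put $S=(D\pD^{-1})^{1/2}$. Then $\norm{I-S}_2\le\delta$, $\norm S_2\le2$ and
$SLS=\pD^{-1/2}W\pD^{-1/2}$, so
\begin{equation}\label{eq:rescale}
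L-\pL=(I-S)L+SL(I-S)+\pD^{-1/2}(W-\pW)\pD^{-1/2}.
\end{equation}
As $\norm L_2\le1$, we get
$\eta\le3\delta+9/(\tau\sqrt n)\le15t/(\tau\sqrt n)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:X}}\label{app:X}

\begin{proof}
By Weyl's inequality, $|\lambda_{k+1}|\le\eta<\lb-\eta\le|\lambda_k|$. Hence
$h(L)$ equals the projection $H=XX^T$, and $\norm{\widetilde h(L)-H}_2=e_n$. In
view of the identity
\begin{equation}\label{eq:split}
\widetilde X_R-\pX_R=(X-\pX O)\,X^TR+\big(\widetilde h(L)-H\big)R,
\end{equation}
it suffices to show that $\norm{X-\pX O}_2\le3\eta/\lb$.

We have $\pX=\pL\pX\bar\Lambda^{-1}$, where $\bar\Lambda$ is the diagonal matrix
of nonzero eigenvalues of $\pL$. Therefore
\[
\lb\,\norm{(I-H)\pX}_2\le\norm{(I-H)\pL}_2\le\norm{(I-H)L}_2+\eta
=|\lambda_{k+1}|+\eta\le2\eta .
\]
By \eqref{eq:O}, the Gram matrices of $X-\pX O$ and $(I-H)\pX$ are
$2V(I-\Sigma)V^T$ and $U(I-\Sigma^2)U^T$. If $\sigma\in[0,1]$ is the least
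diagonal entry of $\Sigma$, it follows that
\[
\norm{X-\pX O}_2^2=2(1-\sigma)\le2(1-\sigma^2)=2\norm{(I-H)\pX}_2^2
\le8\eta^2/\lb^2 .\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:cons}}

\subsection{Proof of Lemma~\ref{lem:sep}}\label{app:sep}

\begin{proof}
Let $i$ and $j$ lie in different blocks, of sizes $s$ and $s'$. Since
$\pX\pX^T=Z(Z^TZ)^{-1}Z^T$, we have
$\norm{\pX_{i*}-\pX_{j*}}_2^2=1/s+1/s'\ge2/P$. Given $W$, the matrix $OX^TR$ has
i.i.d.\ $\mathcal N(0,1/d)$ entries, so multiplying by it scales this squared
distance by a $\chi^2_d/d$ variable. Thus all true centers are at least
$(1-\epsilon)\sqrt{2/P}$ apart, except with probability at most
$\binom k2e^{-d\epsilon^2/2}\le n^{-2-\beta}$, by \eqref{eq:d}. For
$i\notin\M$, the centroid $c_i$ is at less than half this distance from its own
true center, and the triangle inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}\label{app:main}

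\begin{proof}
(a) The matrix $\pX_R$ has at most $k$ distinct rows, so
$\norm{C-\widetilde X_R}_F\le\norm{\pX_R-\widetilde X_R}_F$. By the definition
of $\M$ and the triangle inequality,
\[
\frac{(1-\epsilon)^2}{2P}\,|\M|\le\norm{C-\pX_R}_F^2
\le4\norm{\widetilde X_R-\pX_R}_F^2 .
\]
Given $W$, the variables $d\norm{X^TR}_F^2$ and $d\norm R_F^2$ have laws
$\chi^2_{kd}$ and $\chi^2_{nd}$. So $\norm{X^TR}_F\le2\sqrt k$ and
$\norm R_F\le2\sqrt n$, except with probability at most $2e^{-kd/2}$. When these
bounds hold and $\eta<\lb/2$, Lemma~\ref{lem:X} gives
\begin{equation}\label{eq:eta}
|\M|\le\frac{64P}{(1-\epsilon)^2}\Big(\frac{9k\eta^2}{\lb^2}+ne_n^2\Big).
\end{equation}
Lemma~\ref{lem:L} applies because $\lb\le1$. On its event,
$\eta\le15t/(\tau\sqrt n)<\lb/2$, and \eqref{eq:finite} follows.

(b) Take $t=(\log n)^{3/4}$. The two assumptions give
$\lb\tau\sqrt n=\Omega(n^{1/4})$, so (a) applies for large $n$. Since
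$\epsilon^2/2-\epsilon^3/3\le1/6$, condition \eqref{eq:d} gives
$d>(24+12\beta)\log n$. The failure probability in (a) is thus at most
$n^{-2-\beta}$ for large $n$. By Lemma~\ref{lem:k} and $\tau\le1$,
\[
\frac{t^2k}{n\lb^2\tau^2}+ne_n^2
\le\frac{(\log n)^{3/2}}{n\lb^4\tau^3}+ne_n^2
\le\frac1{\sqrt{\log n}}\Big(\frac{(\log n)^2}{n\lb^4\tau^4}+n^2e_n^2\Big).
\]
This proves the quantitative statement. The failure probabilities are summable,
so the Borel--Cantelli lemma gives the almost sure one.
\end{proof}

\section{Two Conventions}\label{app:conv}

This appendix only reconciles our definitions with those of \citet{pydi}. It is
not used above.

\paragraph{The rotation.}
They work with an unspecified orthogonal matrix $O'$, determined by the graph,
such that $\norm{X-\pX O'}_F^2=o((\log n)^2/(n\lb^4\tau^4))$. Our $O$ has this
property by Lemmas~\ref{lem:k} and~\ref{lem:L}, since Appendix~\ref{app:X} gives
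$\norm{X-\pX O}_F^2\le8k\eta^2/\lb^2$. Any other such $O'$ also yields
\eqref{eq:main}. Indeed, the chi-squared bound applied to each row gives
$\norm{(X-\pX O')X^TR}_F\le2\norm{X-\pX O'}_F$, except with probability at most
$ne^{-d/2}\le n^{-11-6\beta}$. This bounds the first term of \eqref{eq:split},
and the rest of the proof is unchanged.

\paragraph{The diagonal.}
They set the diagonal of $\pW$ to zero to exclude loops, but their analysis
treats $\pL$ as having rank $k$, as ours does. One may instead use the Laplacian
$\pL_0$ of $\mathbb EW$, with $\lb$ read as its $k$th largest singular value.
Identity \eqref{eq:rescale}, with $\mathbb EW$ in place of $W$, gives
$\norm{\pL_0-\pL}_2\le4/(n\tau)$. Moreover, $\pL_0$ preserves the column space
of $Z$ and has norm at most $1/(n\tau-1)$ on its orthogonal complement. Under
Assumptions~\ref{as:gap} and~\ref{as:sparse} both quantities are $o(\lb)$, so
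for large $n$ the $k$ leading eigenvectors of $\pL_0$ span the column space of
$Z$. Hence $\pX O$ and $\M$ are unchanged, while $\lb$ and $\tau$ change by
factors $1+o(1)$. Statement \eqref{eq:main} is therefore the same under either
convention.

\end{document}
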